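# On the Inevitability of Shortcuts in Randomly Wired Layered Reasoning Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Can random sampling produce logic problems that force a model to reason step by step? We study definite-clause problems whose $n$ predicates are arranged in levels of equal width. Each predicate draws its rules independently, and the atoms in their bodies are drawn uniformly from the previous level. The rule statistics may vary arbitrarily between levels, provided they are fixed in advance and the fan-in is bounded, or Poisson with bounded mean. Entailment on this problem space is P-complete, and proofs can have polynomial depth.

We prove that every such sampler nevertheless has a shortcut. For each $r$, one random circuit of polynomial size and depth $O(r\log^4 n)$ finds all provable predicates with probability at least $1-n^{-r}$, and never gives a wrong answer. It uses one statistical feature, the number of proved predicates in a level, to retrieve and repair precomputed derivations. Consequently, any filter must draw $\exp(\Omega(D/\log^3 n))$ examples to defeat polynomial-size models of depth $D\ge C\log^4 n$. The theorem also shows that the monotone ensembles of random circuits that Machta, DeDeo, Mertens and Moore identified as apparently hard can be evaluated in polylogarithmic parallel time.

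## 1 Introduction

Zhang et al. (2022) trained BERT on randomly generated deduction problems. The model was almost perfect on its own sampler and failed on a second sampler over the same problems. They attributed this to *statistical features*, such as the number of rules, and made two general claims:

*C1:* Such features are inherent in naturally sampled data, because entailment is monotone.

*C2:* Removing them by down-sampling is computationally infeasible.

Their evidence concerns three particular features. It leaves open whether a better sampler would avoid the problem. One could make the proofs very deep, tune the rule statistics to a critical point, and then filter the data against any shortcut that remained. This leads to our question: *can tuning and filtering a random generator make a long chain of inference steps necessary?*

On the one hand, there are good reasons to expect so. Definite-clause entailment is P-complete, so it is believed to have no shallow polynomial-size solution. Random instances also look hard: for a layered circuit with equally likely AND and OR gates, the analysis of Machta et al. (2011) suggests a parallel time linear in the width.

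On the other hand, we prove that the answer is no for layered problems with independent uniform wiring, under the fan-in conditions of Sec. 2.2. We call a polynomial-size model a *shortcut* if it is accurate on the sampler and has depth polylogarithmic in the problem size. Unless $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$, such a model cannot compute entailment in general.

Theorem 1 gives a single shortcut that works for all these samplers, at every width and depth. Its proof rests on monotonicity, so it is a precise form of C1. Its error falls exponentially with the depth of the model, which gives a precise form of C2 for every filter (Corollary 1).

Our results concern the existence of shortcuts. We do not show that gradient descent finds them. We also treat a layered version of the Rule-Priority sampler of Zhang et al., whose original version allows cyclic rules.

## 2 LayeredLogic: A Problem Space for Deep Reasoning

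### 2.1 Problem Space Definition

A problem has levels $0,\dots,T$, where $T\ge1$. Each level contains $w$ predicates, indexed by $[w]$, so there are $n=w(T+1)$ in total. Any predicate may be a fact. A rule $A_1\wedge\dots\wedge A_j\to A$ has its body in some level $t$ and its head in level $t+1$. Bodies have bounded length, and a problem is presented as the incidence vector of its facts and rules.

For $S\subseteq[w]$, let $F_t(S)$ be the set of predicates in level $t+1$ that are facts or have a rule with body contained in $S$. Each $F_t$ is monotone. A *run* is a sequence of sets satisfying
$$X_{t+1}=F_t(X_t).$$
To *solve* a problem is to output the run that starts from the facts of level 0. This answers every query.

Entailment in LayeredLogic contains the synchronous monotone circuit value problem, which is P-complete (Greenlaw et al., 1995). By padding, it remains so when $w=T$.

### 2.2 Sampling Examples from LayeredLogic

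The rules of a predicate define a monotone Boolean function, which we call its *gate*. The arguments of a gate are its *slots*.

A sampler fixes distributions $\mu_0,\dots,\mu_{T-1}$ on gates in advance. Each predicate of level $t+1$ independently draws a gate from $\mu_t$. Each slot then receives an independent uniform *source* in level $t$. The facts of level 0 are arbitrary, but independent of these choices.

We call the sampler **$b$-admissible** if each $\mu_t$ has one of two forms.

- **Bounded.** It is any distribution on monotone functions with at most $b$ slots, including constants.
- **Poisson.** The predicate is a fact with probability $1-q$. Independently, it has $\mathrm{Poisson}(\alpha_j)$ rules of body length $j$, for $j=1,2,3$, and each rule has its own slots. The parameters may depend on $t$, subject to $\alpha_1+\alpha_2+\alpha_3\le b$.

**Example: the critical ensemble.** Let each gate be a two-input AND or OR with equal probability. Every provable predicate of level $t$ then has proof depth exactly $t$. The count $k_t=|X_t|$ satisfies
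$$\mathbb E[k_t(w-k_t)]=(1-1/w)^t\,k_0(w-k_0).$$
Starting from $k_0=w/2$, both labels therefore survive for $w$ levels with constant probability.

**Example: Layered Rule-Priority.** Choose #fact and #rule $\le4n$ in any way, and then choose the facts uniformly. Give each rule a uniform head above level 0, a uniform body length in $\{1,2,3\}$, and independent uniform body atoms from the preceding level.

Given #fact and #rule, this is an 8-admissible Poisson sampler conditioned on both totals being equal to their means. That event has probability at least $1/((n+1)\,2e\sqrt n)\ge n^{-5}$.

### 2.3 A Shallow Circuit Solves Almost Every Sampled Problem

Our circuits use NOT gates and unbounded fan-in AND and OR gates. A ReLU network of polynomial width simulates such a circuit with a constant-factor change in depth.

**Theorem 1.** *For every $b$ there is a constant $C$ with the following property. For all $w,T,r\ge1$, there is a random circuit of size at most $n^C$ and depth at most $Cr\log^4 n$ such that:*

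1. *on every problem, it either outputs the correct solution or reports failure;*
2. *under every $b$-admissible sampler, it reports failure with probability at most $n^{-r}$.*

The circuit does not depend on the distributions $\mu_t$. Its only randomness is a list of random subsets of $[w]$. Replacing $r$ by $r+5$ extends the theorem to Layered Rule-Priority.

We outline the construction in Sec. 3. Appendices A–D contain the full proof.

## 3 The Shortcut Relies on One Statistical Feature

**Equal counts imply similar sets.** Consider two runs $X$ and $Y$ through the same rules. Their *crossing number* is
$$m_t=\min\{|X_t\setminus Y_t|,\ |Y_t\setminus X_t|\}.$$
When disagreements of opposite signs meet at a monotone gate, they can cancel. This gives
$$\mathbb E[m_{t+1}\mid\text{past}]\le\lambda_tm_t-\nu_tm_t^2,$$
where $\lambda_t$ and $\nu_t$ depend only on $\mu_t$ and the count $|X_t|$. The counts of $X$ therefore control its crossing number with any other run (Lemma 3). When $|X_t|=|Y_t|$, the Hamming distance between the two sets is exactly $2m_t$.

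**Sampled rules cannot sustain chaos.** A single level may amplify disagreements. However, an increasing map of an interval can be steep only on a small part of it, and sampling noise keeps the count from staying there. As long as the runs cross, the product of the $\lambda_t$ remains polynomial with high probability (Lemmas 4 and 5).

**A similar run can be repaired cheaply.** Suppose we know all of $Y$, and we know $X$ up to a level where their counts agree. We pass from $Y$ up to the run of the union, and from there down to $X$. Both steps are deduction problems relative to a known run. Their proof trees have polynomial size for a while, so they can be solved in logarithmic depth (Lemma 6).

These trees grow too large only when disagreements meet often, and the same meetings cancel disagreements. The total cancellation is bounded, so $O(\log^2 n)$ repairs suffice to reach the last level.

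**Reference runs are computed by doubling.** There are only $w+1$ possible counts. A polynomial pool of random runs therefore usually contains a match at every level. We compute the pools for long intervals from those for their halves. If the procedure fails, we restart at the first level of failure, where the remaining rules are still fresh. Each restart multiplies the failure probability by at most $1/n$.

## 4 On the Cost of Filtering Out the Shortcut

A *filter* draws $Q$ problems and keeps any subset, with any weights. It may inspect labels, proofs and trained models, and may use unlimited computation. This covers the joint balancing of features, selection by proof depth, and adversarial filtering.

**Corollary 1.** *Fix $w,T$ and a $b$-admissible sampler, Layered Rule-Priority, or a mixture of these. For every $r\ge1$ there is a deterministic circuit of size $n^{O(1)}$ and depth $O(r\log^4 n)$ with the following property. With probability at least $1-Qn^{-r}$ over $Q$ sampled problems, it has perfect accuracy on every dataset that any filter can form from them.*

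*Proof.* Fix a realization of the circuit in Theorem 1 whose failure probability is at most the average. Then take a union bound over the $Q$ problems. ∎

Let $D\ge C\log^4 n$, for a large enough constant $C$. To have an even chance of defeating the polynomial-size models of depth $D$ on a single example, a filter needs $Q\ge\exp(\Omega(D/\log^3 n))$. This holds even when the proofs are far deeper than $D$. In particular, one model of depth $O(\log^5 n)$ survives every polynomial sampling budget.

**Corollary 2.** *Let $w=T$. Take a $b$-admissible Poisson sampler with $0<q<1$, all $\alpha_j>0$, and a uniformly random set of facts at level 0. It gives positive probability to every problem with bodies of length at most 3. There are polynomial-size circuits of depth $O(\log^5 n)$ with error at most $n^{-\log n}$ on this sampler. Unless $\mathsf P\subseteq\mathsf{NC}/\mathrm{poly}$, for infinitely many $n$ they fail on some problem in its support.*

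*Proof.* Take $r=\lceil\log n\rceil$ in Corollary 1, and use P-completeness. ∎

Under this assumption, full support and negligible error do not together certify that a model computes entailment.

**The dependence on $r$ is hard to remove.** With uniformly random facts at level 0, every instance of the critical ensemble has probability greater than $n^{-3n}$. Taking $r=3n$ thus gives a worst-case algorithm. If Theorem 1 held with $r^{o(1)}$ in place of $r$, all of $\mathsf P$ would have polynomial-size circuits of depth $n^{o(1)}$.

## 5 Related Work

One line of work studies deduction learned from synthetic data (Clark et al., 2020; Zhang et al., 2022). György et al. (2025) prove sample lower bounds for exact learning and argue that statistical accuracy is the wrong goal for deduction. Vompa and Tammet (2026) reduce shortcut biases in Horn data experimentally. Juran et al. (2026) certify which steps every proof of a problem must contain. Our result shows that the depth of proofs need not reflect the depth of the computation that finds their conclusions. Liu et al. (2023) give shallow shortcuts for automata by composing transition tables, which is not feasible for our $2^w$ states.

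A second line studies P-complete problems on random inputs, as in Coppersmith et al. (1989). The closest work is by Machta et al. (2011), whose monotone ensembles are special cases of ours. They obtain logarithmic time when the circuit quickly saturates to a constant. They regard the critical two-input ensemble, and the non-saturating ensembles of larger fan-in, as apparently hard. Theorem 1 shows that none of these monotone ensembles is hard. They also tabulate over counts to *generate* a circuit together with its solution in parallel. We index by counts too, but must solve a circuit that is given to us. Hari and Vishkin (2023) observe experimentally that random Horn formulas without levels have logarithmic propagation depth away from criticality.

A third line parallelizes recurrences. Running each time block from many initial values goes back to Nievergelt (1964). Gonzalez et al. (2025) obtain polylogarithmic time for smooth systems that are predictable in the sense of Lyapunov exponents. We assume no contraction.

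Our proof borrows several ideas. The two-run recursion follows Derrida and Pomeau (1986). Lemma 5 is a quantitative relative of synchronization by noise in order-preserving systems (Flandoli et al., 2017). The parallel evaluation of small proof trees is due to Ruzzo (1980) and Ullman and Van Gelder (1988).

## 6 Conclusion

For layered problems with independent uniform wiring and admissible gates, no choice of rule statistics eliminates shallow shortcuts. Neither does filtering a polynomial number of samples. A generator meant to force sequential reasoning has to leave this class, for example by correlating its rules or by letting them depend on the labels. The Label-Priority sampler of Zhang et al. does the latter and is not covered here.

The polynomial in Theorem 1 is large, so the result is asymptotic. Whether it extends to the cyclic Rule-Priority sampler at every density remains open.

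## A Inequalities for Admissible Gates

Logarithms are natural. The letter $C$ denotes constants that depend only on $b$ and may change between occurrences. We write $\bar x=\min(x,1-x)$ for a density and $\bar k=\min(k,w-k)$ for a count. For a gate $\varphi$, the difference $\partial_i\varphi$ is its value with slot $i$ set to 1 minus its value with slot $i$ set to 0.

Fix an admissible distribution, and draw $\varphi$ from it. We use three quantities.

- $f(x)$ is the probability that $\varphi=1$ on independent Bernoulli$(x)$ inputs. Thus $f'(x)=\mathbb E\sum_i\partial_i\varphi$.
- $\psi(x,\epsilon)=\Pr[\varphi(z)=1,\varphi(z')=0]$. Here the pairs $(z_i,z_i')$ are independent, have Bernoulli$(x)$ marginals, and equal each of $(1,0)$ and $(0,1)$ with probability $\epsilon\le\bar x$. By symmetry, $\psi\le1/2$.
- $\rho(x_-,x_+)$ is the expected number of live slots under the following restriction. Each slot is independently fixed to 1 with probability $x_-$, fixed to 0 with probability $1-x_+$, and otherwise left free. Slot $i$ is *live* if $\partial_i\varphi=1$ for some setting of the other slots that agrees with the restriction.

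The restriction can be coupled with a Bernoulli$(y)$ input that agrees with it whenever $x_-\le y\le x_+$. Hence
$$f'(y)\le\rho(x_-,x_+)\qquad(x_-\le y\le x_+).\tag{1}$$

**Lemma 1.** *There is $B=B(b)\ge1$ such that every admissible gate distribution has a function $\kappa\ge0$ satisfying:*

*(a) $|f^{(i)}|\le B$ for $1\le i\le4$;*

*(b) $\psi(x,\epsilon)\le f'(x)\epsilon-2\kappa(x)\epsilon^2$ for $0\le\epsilon\le\bar x$;*

*(c) $\rho(x_-,x_+)\le f'(x)+B\kappa(x)(x_+-x_-)$ whenever $x_-\le x\le x_+$ and $x_+-x_-\le16\bar x$.*

*Proof.* For $x\in\{0,1\}$, parts (b) and (c) hold with $\kappa=0$. Let $0<x<1$. In (c) we have $x_+\le17x$ and $1-x_-\le17(1-x)$.

**Bounded gates.** The function $f$ is a convex combination of finitely many polynomials that depend only on $b$. This gives (a).

Put $\sigma=x(1-x)$ and $K=\mathbb E\sum_{i\ne j}(\partial_i\partial_j\varphi)^2$, with Bernoulli$(x)$ inputs. Let $a_d$ be the expected Fourier weight of $\varphi$ at degree $d$ in the $x$-biased basis (O'Donnell, 2014, Ch. 8). With $\gamma=1-\epsilon/\sigma\in[-1,1]$, the standard identities are
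$$\psi=\sum_d a_d(1-\gamma^d),\qquad\sum_d d\,a_d=\sigma f'(x),\qquad\sum_d d(d-1)a_d=\sigma^2K.$$
For $d\ge2$, the geometric sum gives $1-\gamma^d\le d(1-\gamma)-(1-\gamma)^2$. Therefore $\psi\le f'(x)\epsilon-K\epsilon^2/b^2$. We take $\kappa=K/(2b^2)$.

For (c), couple the restriction with a Bernoulli$(x)$ input $z$ that agrees with it. Suppose $i$ is live but $\partial_i\varphi(z)=0$. Then $\partial_i\varphi$ is not constant on the restricted cube. So there are a free slot $j\ne i$ and a setting $y$ of the remaining slots, agreeing with the restriction, such that $\partial_i\partial_j\varphi(y)\ne0$.

For fixed $i,j,y$, the probability that $j$ is free and $y$ agrees is at most $(x_+-x_-)17^b$ times the Bernoulli$(x)$ probability of $y$. Summing gives $\rho-f'(x)\le17^bK(x_+-x_-)$.

**Poisson gates.** Let $\Gamma(x)=\sum_j\alpha_jx^j$. Then $f=1-qe^{-\Gamma}$, which gives (a). Put
$$K=qe^{-\Gamma(x)}\big(\Gamma''(x)+\Gamma'(x)^2\big),\qquad\Delta=\Gamma(x)-\Gamma(x-\epsilon).$$
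A rule of length $j$ fires on at least one of $z,z'$ with probability $2x^j-(x-\epsilon)^j$. Hence $\psi=qe^{-\Gamma(x)}(1-e^{-\Delta})$. Checking each monomial gives
$$\Gamma'(x)\epsilon/3\le\Delta\le\Gamma'(x)\epsilon-\Gamma''(x)\epsilon^2/3.$$
Also $1-e^{-\Delta}\le\Delta-e^{-b}\Delta^2/2$, because $\Delta\le b$. So (b) holds with $\kappa=e^{-b}K/36$.

A slot is live exactly when the predicate is not a fact, no other slot of its rule is fixed to 0, and no other rule is entirely fixed to 1. Thus $\rho=qe^{-\Gamma(x_-)}\Gamma'(x_+)$, and
$$\rho-f'(x)\le q(x_+-x_-)\big(\Gamma''(x_+)+\Gamma'(x)^2\big)\le17e^bK(x_+-x_-).\qquad∎$$

## B Two Runs Through the Same Rules

In Appendices B and C, $X$ and $Y$ are runs whose initial pair is independent of the maps $F_t$. The $\sigma$-field $\mathcal F_t$ is generated by that pair and $F_0,\dots,F_{t-1}$. Everything applies equally to a subinterval of the levels, with the same $n$.

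Fix an integer $p\ge\log_2n$. "With high probability" means with probability at least $1-Cn^22^{-p}$. No constant depends on $p$.

Let $f_t$ and $\kappa_t$ belong to $\mu_t$, and let $m_t$ be the crossing number from Sec. 3. Define
$$k_t=|X_t|,\qquad\lambda_t=f_t'(k_t/w),\qquad\nu_t=\kappa_t(k_t/w)/w,\qquad g_t(m)=\lambda_tm-\nu_tm^2.$$
Note that $m_t\le\bar k_t$. Lemma 1(b) at $\epsilon=\bar x$ gives $2\nu_t\bar k_t\le\lambda_t$. So $g_t$ is nonnegative, nondecreasing and concave on $[0,\bar k_t]$.

### B.1 Counts Control Crossings

**Lemma 2.** *Given $\mathcal F_t$, the number $m_{t+1}$ is bounded by a binomial variable with $w$ trials, success probability at most $1/2$, and mean at most $g_t(m_t)$.*

*Proof.* Suppose $|Y_t|\ge|X_t|$. Delete elements of $Y_t\setminus X_t$ to obtain $Y'\subseteq Y_t$ with $|Y'|=|X_t|$. Both differences between $X_t$ and $Y'$ have size $m_t$. By monotonicity,
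$$F_t(X_t)\setminus F_t(Y_t)\subseteq F_t(X_t)\setminus F_t(Y').$$
The size of the right side is $\mathrm{Bin}(w,\psi(k_t/w,m_t/w))$, and Lemma 1(b) applies.

If $|Y_t|<|X_t|$, add elements of $X_t\setminus Y_t$ instead, and use $F_t(Y_t)\setminus F_t(X_t)\subseteq F_t(Y')\setminus F_t(X_t)$. ∎

In particular, $m_t>0$ almost surely implies that $m_u>0$ and $\lambda_u>0$ for every $u<t$.

A binomial variable $Z$ of mean $\theta$ satisfies $\mathbb EZ^i\le\theta\,\mathbb E(Z+1)^{i-1}$. Induction and Minkowski's inequality give
$$\mathbb EZ^p\le(\theta+p)^p.\tag{2}$$

Define an *envelope*, which depends only on the counts of $X$:
$$\eta_0=\bar k_0,\qquad\eta_{t+1}=\min\{\bar k_{t+1},\ g_t(\eta_t)+p\}.$$
We have $\eta_t\ge1$ whenever $\bar k_t\ge1$.

**Lemma 3.** *With high probability, $m_t\le2\eta_t$ for all $t$.*

*Proof.* Let $Q_t=\max(1,m_t/\eta_t)^p$, with $Q_t=1$ if $\eta_t=0$. Since $g_t$ is nondecreasing and concave, $g_t(m_t)\le Q_t^{1/p}g_t(\eta_t)$. Since $m_{t+1}\le\bar k_{t+1}$,
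$$Q_{t+1}\le1+\Big(\frac{m_{t+1}}{g_t(\eta_t)+p}\Big)^p.$$
Lemma 2 and (2) now give $\mathbb E[Q_{t+1}\mid\mathcal F_t]\le1+Q_t$. Hence $\mathbb EQ_t\le t+1$. Apply Markov's inequality and sum over $t$. ∎

### B.2 Amplification Is Bounded

The next lemma is a discrete change of variables. We will need its error term to be $o(1/\bar j)$.

**Lemma 4.** *For every admissible gate distribution and $1\le j\le w-1$,*
$$R(j):=\sum_{k=1}^{w-1}f'(k/w)\Pr[\mathrm{Bin}(w,f(k/w))=j]\le1+C\bar j^{-3/2}.$$

*Proof.* On $[0,w]$ define
$$\beta(z)=\binom wj(z/w)^j(1-z/w)^{w-j},\qquad H(y)=wf(y/w),\qquad h=H'\cdot(\beta\circ H).$$
Then $h\ge0$, $R(j)=\sum_{k=1}^{w-1}h(k)$, and $|H^{(i)}|\le Bw^{1-i}$ for $1\le i\le4$.

As $H$ is nondecreasing, every continuous function $\chi$ satisfies
$$\int|\chi\circ H|\,H'\le\|\chi\|_1.\tag{3}$$
In particular, $\int h\le\int\beta=w/(w+1)$. Since $\beta$ is unimodal, $\|\beta'\|_1\le2$. Hence $R(j)\le\int h+\|h'\|_1\le1+3B$, which settles the case $\bar j\le3$.

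Let $\bar j\ge4$, and put $\xi=\beta'/\beta=j/z-(w-j)/(w-z)$. Take expectations under the density proportional to $\beta$. Beta integrals give $\mathbb Ez^{-i}\le Cj^{-i}$ and $\mathbb E(w-z)^{-i}\le C(w-j)^{-i}$ for $i\le4$. So $\mathbb E(\xi')^2$ and $\mathbb E|\xi''|$ are at most $C\bar j^{-2}$.

Integration by parts gives $\mathbb E\xi^4=-3\mathbb E[\xi^2\xi']$. By Cauchy–Schwarz, $\mathbb E\xi^4\le9\,\mathbb E(\xi')^2$. We also have $\beta''=\beta(\xi^2+\xi')$ and $\beta'''=\beta(\xi^3+3\xi\xi'+\xi'')$. Hölder's inequality and $\beta^{(i-1)}(0)=0$ therefore yield
$$\|\beta^{(i-1)}\|_\infty\le\|\beta^{(i)}\|_1\le C\bar j^{-i/2}\qquad(i=1,2,3).\tag{4}$$

With $\beta$ and its derivatives evaluated at $H$,
$$h''=H'''\beta+3H'H''\beta'+(H')^3\beta'',$$
$$h'''=H''''\beta+\big(4H'H'''+3(H'')^2\big)\beta'+6(H')^2H''\beta''+(H')^4\beta'''.$$
By (4) and $\bar j\le w$, we get $\|h''\|_\infty\le C\bar j^{-3/2}$. We also get $\|h'''\|_1\le C\bar j^{-3/2}$: apply (3) to the terms that contain $H'$, and bound each of the other two by $w$ times its supremum.

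The Euler–Maclaurin formula gives
$$R(j)\le\int h-\frac{h(0)+h(w)}2+\frac{h'(w)-h'(0)}{12}+\|h'''\|_1.$$
Since $h(1)\ge0$, Taylor's theorem gives $-h'(0)\le h(0)+\|h''\|_\infty$. Since $h(w-1)\ge0$, it also gives $h'(w)\le h(w)+\|h''\|_\infty$. The boundary terms thus sum to at most $\|h''\|_\infty$. ∎

Define the *loss* at level $t$ by
$$\ell_t=\log\frac{\lambda_t\eta_t+p}{\eta_{t+1}}\in[0,\infty].$$
The definition of the envelope implies
$$\ell_t\ge\frac{\nu_t\eta_t^2}{\lambda_t\eta_t+p}.\tag{5}$$

**Lemma 5.** *With high probability, every $t$ with $m_t>0$ satisfies $\sum_{u<t}\ell_u\le Cp^2$.*

*Proof.* Put $\Lambda_t=\prod_{u<t}\lambda_u$. When $m_t>0$, also put
$$G_t=\sum_{u<t}\log\Big(1+\frac1{\lambda_um_u}\Big).$$

**Step 1: bounding $\Lambda_t$ in terms of $G_t$.** Let $C_1$ be the constant of Lemma 4. Set
$$V_t=\Lambda_t\prod_{u=1}^t\big(1+C_1\bar k_u^{-3/2}\big)^{-1}$$
if $\bar k_0,\dots,\bar k_t\ge1$, and $V_t=0$ otherwise.

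Given $\mathcal F_t$, the count $k_{t+1}$ is $\mathrm{Bin}(w,f_t(k_t/w))$, and the function $f_t$ is deterministic. Lemma 4 and induction give $\mathbb E[V_t\mathbf 1\{k_t=j\}]\le1$ for every $j$. Thus $\mathbb EV_t\le w$, and with high probability $V_t\le2^p$ for all $t$. Since $m_u\le\bar k_u$, whenever $m_t>0$ we obtain
$$\log\Lambda_t\le p+C_1\sum_{u=1}^tm_u^{-3/2}.$$

Choose a constant $K_0$ such that $C_1m^{-3/2}\le\frac1{96}\log(1+\frac1{Bm})$ for all $m>K_0$.

If $1\le m_u\le K_0$, then $\Pr[m_{u+1}=0\mid\mathcal F_u]\ge4^{-BK_0}$. This follows from Lemma 2 and the inequality $1-\pi\ge4^{-\pi}$ for $0\le\pi\le1/2$. Zero is absorbing, so with high probability there are at most $Cp$ such levels $u$.

The term $u=t$ contributes at most $C_1$. Using $\lambda_u\le B$ for the remaining terms, we get
$$\log\Lambda_t\le Cp+G_t/96.\tag{6}$$

**Step 2: bounding $G_t$ in terms of $\Lambda_t$.** A binomial variable $Z$ with mean $\theta>0$ and success probability at most $1/2$ satisfies
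$$\mathbb E\sqrt Z\le\sqrt\theta\,(1+1/\theta)^{-1/96}.\tag{7}$$
For $\theta\le3/5$, this follows from $\mathbb E\sqrt Z\le\theta\le\sqrt\theta(1+1/\theta)^{-1/4}$.

For $\theta\ge3/5$, apply
$$\sqrt y\le1+\tfrac12(y-1)-\tfrac18(y-1)^2+\tfrac1{16}(y-1)^3$$
to $y=Z/\theta$. The variance of $Z$ is at least $\theta/2$, and its third central moment is at most its variance. Hence $\mathbb E\sqrt{Z/\theta}\le1-1/(96\theta)$, which implies (7).

The right side of (7) increases with $\theta$. Define $W_t=\sqrt{m_t/\Lambda_t}\,e^{G_t/96}$ when $m_t>0$, and $W_t=0$ otherwise. By Lemma 2 and $g_t(m_t)\le\lambda_tm_t$, this is a nonnegative supermartingale with $W_0\le\sqrt w$. With high probability it never exceeds $2^p$. Whenever $m_t>0$, we then have
$$G_t/96\le p+\tfrac12\log\Lambda_t.\tag{8}$$

**Step 3: summing the losses.** Together, (6) and (8) give $G_t\le Cp$ and $\log\Lambda_t\le Cp$. Telescoping gives
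$$\sum_{u<t}\ell_u=\log\frac{\eta_0}{\eta_t}+\log\Lambda_t+\sum_{u<t}\log\Big(1+\frac p{\lambda_u\eta_u}\Big).$$
The first term is at most $\log w\le p$. By Lemma 3 and the inequality $\log(1+2py)\le2p\log(1+y)$, the last sum is at most $2pG_t$. ∎

## C Repairs Have Small Proof Trees

The *parents* of a predicate are the predicates that occur in the bodies of its rules. For $v$ in level $t+1$ and each set $A$ of its parents, we introduce:

- the *up-rule* $\bigwedge_{a\in A}a\to v$, if $v\in F_t(A)$;
- the *down-rule* $\bigwedge_{a\in A}\neg a\to\neg v$, if $v\notin F_t([w]\setminus A)$.

We treat each $\neg v$ as a new atom, so both families consist of definite clauses. Every run satisfies both families.

Fix $s<T$, and let $U$ be the run that starts from $U_s=X_s\cup Y_s$. Consider two theories on the levels from $s$ onward.

- The **up-theory** has the up-rules. Its facts are $X_s$ and all the sets $Y_t$ with $t\ge s$.
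- The **down-theory** has the down-rules. Its facts are $\neg v$ for $v\notin X_s$ at level $s$, and for $v\notin U_t$ at each later level $t$.

The up-theory proves only members of $U$. The down-theory proves $\neg v$ only for predicates outside $X$.

Let $c=(\log2)/(16B+1)$. Let $s^+$ be the first $t>s$ with $\sum_{s\le u<t}\ell_u>c$, or $T$ if there is none. This is a stopping time.

**Lemma 6.** *Let $M=Cn^24^p$, for a large enough integer $C$. With high probability, the following holds for every $s<T$ with $|X_s|=|Y_s|$ and every $t\in[s,s^+]$:*

1. *each $v\in U_t$ has a proof tree with at most $M$ nodes in the up-theory;*
2. *for each $v\notin X_t$, the atom $\neg v$ has such a tree in the down-theory.*

*Proof.* Fix $s$ and condition on $\mathcal F_s$. By Lemma 3, we may assume that $m_s\le2\eta_s$. If $m_s=0$, then $X$, $Y$ and $U$ agree from level $s$ onward, and all the atoms in question are facts. So assume $m_s>0$.

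Let $L$ be the run from $L_s=X_s\cap Y_s$. Both $X$ and $Y$ lie between $L$ and $U$. Put $d_t=|U_t\setminus L_t|$, and define
$$\rho_t=\lambda_t+16B\nu_t\eta_t,\qquad\delta_s=4\eta_s,\qquad\delta_{t+1}=\rho_t\delta_t+p.$$
Then $d_s=2m_s\le\delta_s$. Also $\rho_t\le C$, because $2\nu_t\eta_t\le\lambda_t\le B$.

**The gap stays small.** Suppose that $\delta_t\le D\eta_t$ for some $D\ge1$, and that $\ell_t$ is finite. By (5),
$$\delta_{t+1}\le D(\lambda_t\eta_t+p)(1+16B\ell_t)\le D\eta_{t+1}e^{(16B+1)\ell_t}.$$
By the choice of $c$, we obtain $\delta_t\le8\eta_t$ for $s\le t<s^+$. Consequently $\delta_t\le Cw+p$ for $s\le t\le s^+$.

Let $\tau$ be the smaller of $s^+$ and the first $t$ with $d_t>2\delta_t$. For $s\le t<\tau$ we have $d_t\le16\eta_t\le16\bar k_t$. Lemma 1(c), applied to $\mu_t$, gives
$$\rho(|L_t|/w,\ |U_t|/w)\le\rho_t.\tag{9}$$
By (1), the number $d_{t+1}$ is then conditionally binomial with mean at most $\rho_td_t$.

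Put $Q_t=\max(1,d_t/\delta_t)^p$. By (2), $\mathbb E[Q_{t+1}\mid\mathcal F_t]\le1+Q_t$ for $t<\tau$. Hence $\mathbb EQ_\tau\le n$. Except with probability $n2^{-p}$, we therefore have $d_\tau\le2\delta_\tau$, and so $\tau=s^+$.

**There are few live paths.** Restrict each gate of level $t+1$ as follows. Fix a slot to 1 if its source is in $L_t$, and to 0 if its source is outside $U_t$. Let $S_s$ be the indicator of $U_s\setminus L_s$, and define
$$S_{t+1}(v)=\sum_{\text{live slots }i\text{ of }v}S_t(\text{source of }i),\qquad\Sigma_t=\sum_vS_t(v).$$
Whether a slot is live does not depend on its own source. So (9) gives $\mathbb E[\Sigma_{t+1}\mid\mathcal F_t]\le\rho_t\Sigma_t$ for $t<\tau$.

Thus $\Sigma_t/\delta_t$, stopped at $\tau$, is a nonnegative supermartingale that starts at a value at most 1. Except with probability $2^{-p}$,
$$\Sigma_t\le2^p(Cw+p)\qquad(s\le t\le\tau).$$

**Live paths bound proof trees.** Let $v\in U_{t+1}\setminus Y_{t+1}$. Start with the slot values given by $Y_t$. Choose a minimal set $J$ of slots, with sources in $U_t\setminus Y_t$, such that switching them on makes the gate true.

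The set $J$ is nonempty. Each of its slots is pivotal in the resulting assignment, by minimality. That assignment agrees with the restriction, so each slot of $J$ is live. The parents of $v$ that lie in $Y_t$ or are sources of $J$ form the body of an up-rule for $v$.

Unfold these rules down to level $s$, and call a node of the tree *changed* if it is not in $Y$. By induction, the tree of $v\in U_t\setminus Y_t$ has at most $S_t(v)$ changed nodes at level $s$. Every changed node above level $s$ has a changed child and at most $w$ children in total. All other nodes are facts. The tree therefore has at most
$$(T+1)(w+1)\Sigma_t\le M$$
nodes.

For $v\in U_{t+1}\setminus X_{t+1}$, start instead with the slot values given by $U_t$. Switch off a minimal set of slots, with sources in $U_t\setminus X_t$, that makes the gate false. These slots are also live, and the same count bounds a proof of $\neg v$ by down-rules.

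A union bound over $s$ completes the proof. ∎

## D Construction Proof of Theorem 1

We use one published result.

**Fact** (Ruzzo, 1980; Ullman and Van Gelder, 1988; Venkateswaran, 1991). *Given a definite-clause theory, an atom and a number $M$ in unary, deciding whether the atom has a proof tree with at most $M$ nodes is in $\mathsf{LOGCFL}\subseteq\mathsf{AC}^1$. It therefore has circuits of polynomial size and logarithmic depth.*

Set $N=n^8$ and $p=\lceil C_2\log n\rceil$, where $C_2$ is a large constant. Then $M$ is polynomial in $n$.

### D.1 The Procedures

Split an interval of levels recursively at its midpoint, down to single steps. The two halves share the middle level. Give every interval $I=[t_0,t_1]$ an independent *pool*, which contains $N$ independent uniform $k$-subsets of $[w]$ for each $k=0,\dots,w$.

Each of the following procedures receives $X_{t_0}$, and either returns its run on $I$ or fails.

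**Solve$_I$.** If $I$ is a single step, apply $F_{t_0}$. Otherwise, call Track on the left half and then on the right half. Fail if either call fails.

The *references* of $I$ are the runs that Solve$_I$ returns on the members of the pool of $I$. Note that Solve$_I$ does not itself use this pool.

**Track$_I$.** Maintain a verified prefix $X_{t_0},\dots,X_s$, starting with $s=t_0$. Perform $C_3p^2$ rounds, where $C_3$ is a large constant. In each round, do the following in parallel for every reference $Y$ with $|Y_s|=|X_s|$:

1. Let $\hat U$ consist of the atoms that have proof trees of size at most $M$ in the up-theory.
2. Form the down-theory with $\hat U$ in place of $U$. Let $\hat X$ consist of the predicates whose negations have no proof tree of size at most $M$. Thus $\hat X_s=X_s$.
3. Find the largest $t\le t_1$ such that $\hat X_{u+1}=F_u(\hat X_u)$ for all $s\le u<t$.

Keep the longest extension found, if there is one. Fail if $s<t_1$ after the last round.

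Step 3 ensures that any run returned by either procedure is correct.

### D.2 The Failure Probability Is Polynomially Small

Let $X_{t_0}$ be a uniform $k$-subset, independent of the rules and pools in $I$. Let $\epsilon^{\rm S}_I$ and $\epsilon^{\rm T}_I$ be the failure probabilities of Solve$_I$ and Track$_I$, maximized over $k$.

**Matching references exist.** Condition on the rules and on the pools of the proper subintervals of $I$. The input and the $N$ pool members of size $k$ are then independent and identically distributed.

Fix a level $s$, and consider those of the $N+1$ sets on which Solve$_I$ succeeds. At most $w+1$ of them have a count at level $s$ that none of the others shares. By symmetry, the input is such a set with probability at most $(w+1)/(N+1)$. So there is a matching reference at every level, except with probability
$$\epsilon^{\rm S}_I+2n/N.$$

**Matching references suffice.** Except with probability $N(w+1)Cn^22^{-p}$, Lemmas 5 and 6 hold on $I$ for $X$ and the true run of every pool member. Assume this, and assume that there is a matching reference at every level.

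Consider a round that starts at $s<t_1$. By Lemma 6, a matching reference gives $\hat U=U$ up to level $s^+$. A proof never uses levels above its conclusion, so also $\hat X=X$ up to level $s^+$. The round therefore reaches at least $s^+$.

Let $t^*$ be the last level at which the run of some pool member has a positive crossing number with $X$. Put $t^*=t_0-1$ if there is no such level.

Each round that ends at or before $t^*$, without reaching $t_1$, passes over a total loss greater than $c$. By Lemma 5, there are at most $Cp^2/c$ such rounds. One more round either finishes or passes $t^*$.

Beyond $t^*$, a matching reference has the same count as $X$ and crossing number zero. It therefore equals $X$ from that level onward, and the next round finishes. Hence Track$_I$ succeeds.

**The errors add up.** We have shown that
$$\epsilon^{\rm T}_I\le\epsilon^{\rm S}_I+\zeta,\qquad\zeta=2n/N+N(w+1)Cn^22^{-p}.$$
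The gates of a level are independent and identically distributed. So the true state at the midpoint of $I$ is uniform given its size. It is also independent of the rules and pools of the right half. For the halves $I'$ and $I''$, this gives
$$\epsilon^{\rm S}_I\le\epsilon^{\rm T}_{I'}+\epsilon^{\rm T}_{I''}.$$
Solve never fails on a single step, and the recursion has fewer than $2T$ intervals. For large enough $C_2$, it follows that $\epsilon^{\rm S}_I\le2T\zeta\le n^{-3}$.

### D.3 The Circuit Is Shallow

Let the outermost call also fail if some predicate in levels $t_0+1,\dots,t_1$ has more than $C\log n$ parents. By the Poisson tail bound, this has probability at most $n^{-3}$ for large enough $C$. The total failure probability is thus at most $2n^{-3}\le n^{-2}$.

With this cutoff, there are polynomially many up-rules and down-rules, and they can be listed in depth $O(\log n)$. By the Fact, each round has polynomial size and depth $O(\log n)$. Given its references, Track has depth $O(p^2\log n)=O(\log^3 n)$.

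Compute the references from the shortest intervals upward. At each stage, treat all intervals and all pool members in parallel, and share the references already computed. Each stage adds two successive calls to Track, and there are $O(\log n)$ stages. Solve therefore has polynomial size and depth $O(\log^4 n)$.

### D.4 Restarts Make the Failure Probability Exponentially Small

The final circuit has $r$ phases, which use independent pools. A phase begins with the true run known up to some level $s$. The first phase has $s=0$. If $s=T$, the phase finishes at once.

Otherwise, the phase computes $X_{s+1}$ directly. It then runs Solve$_{[s+1,t]}$ for every $t$ with $s+1<t\le T$, in parallel. If all these calls succeed, the problem is solved. If not, let $t$ be the smallest endpoint of a failed call. The run is then known up to level $t-1$. The phase computes $X_t$ directly, and the next phase starts at $t$.

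The event that the next phase starts at $t$ depends only on $X_0$, the maps $F_0,\dots,F_{t-1}$, and the pools of the phases so far. Conditional on these, the maps $F_t,F_{t+1},\dots$ retain their original independent distributions. Moreover, $X_{t+1}=F_t(X_t)$ is uniform given its size.

The bound $n^{-2}$ therefore applies to each call of every phase, conditionally on this history. Each phase finishes with conditional probability at least $1-Tn^{-2}\ge1-1/n$. The circuit reports failure only if none of its $r$ phases finishes, which has probability at most $n^{-r}$.

Each phase contains a copy for every possible starting level, so it still has polynomial size and depth $O(\log^4 n)$. Finally, we may assume $r\le T$, since otherwise ordinary forward chaining meets the bounds. The total size is at most $n^C$ and the total depth is at most $Cr\log^4 n$. This proves Theorem 1. ∎
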